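\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bF}{\mathbb F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Schedule Entropy Determines the Speed of Private Exact Rendezvous under Anonymous Random Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robots in $\bR^d$ with independent Gaussian initial positions wish to meet at their exact average while a passive eavesdropper reads every packet. They have no prior keys and no secure links. We consider an i.i.d.\ schedule with one sender per slot and packets of unrestricted length. The eavesdropper sees only a tag of the sender, such as the channel in use, and we assume that the robots that can be mistaken for one another form a connected graph. We prove that the robots can converge at exponential rate $\lambda$, each with bounded pointwise maximal leakage, if and only if $d\lambda\le\min_i H(\gamma_i\mid z)$. Here $\gamma_i$ indicates that robot $i$ transmits and $z$ is the tag. Up to this threshold, the leakage over the infinite horizon can be made arbitrarily small with arbitrarily high probability. Above it, the leakage of every protocol grows linearly in time. More generally, we determine the least growth rate of leakage for every proper subgroup of the honest robots against every passive coalition whose removal leaves the graph connected. One protocol attains all these rates simultaneously.
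\end{abstract}

\noindent\textbf{Keywords:} Privacy, Robot rendezvous, Average consensus, Random scheduling, Pointwise maximal leakage, Anonymous communication

\section{Introduction}
To agree on a meeting point, robots must exchange information about where they started. An eavesdropper who records the exchange can use it to sharpen its prior knowledge of those positions. The usual remedy is to add noise, which moves the meeting point away from the average of the initial positions.

Liu, Kawano and Cao \cite{LKC} asked whether the communication constraints of a robot network can themselves supply privacy. They let each robot transmit noisy states at random times, bounded the pointwise maximal leakage (PML) of its initial position, and proved that the robots meet. They left open the trade-off among privacy, convergence rate, communication and accuracy. This paper determines that trade-off for rendezvous at the exact average, over all protocols. The resource that governs it is the entropy of the part of the schedule that the adversary does not see. The adversary of \cite{LKC} sees the whole schedule, and then exact rendezvous cannot be private. If senders can be mistaken for one another, then exact rendezvous with negligible leakage is possible up to a sharp speed limit, under a connectivity condition.

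\subsection{Literature Review}
Nozari, Tallapragada and Cort\'es \cite{NTC} showed that differentially private consensus cannot converge to the exact average when all messages are observed. Exact schemes avoid this obstacle by keeping some messages from the adversary \cite{MM} or by computational assumptions \cite{RGW}. Channel noise has recently been studied as another source of privacy \cite{MSLC}. PML and its conditional version are due to Saeidian et al.\ \cite{SCOS}.

That anonymity can replace keys is an idea from cryptography. Alpern and Schneider \cite{AS} used it for key exchange; see \cite{ACSBK} for physical realizations and \cite{YNKM} for nearly optimal key agreement. Ishai et al.\ \cite{IKOS} used it for secure summation in a finite group. The closest quantitative results are those of Balle et al.\ \cite{BBGN} and Ghazi et al.\ \cite{GMPV}. They show that $O(1+(\sigma+\log q)/\log N)$ anonymous messages per user suffice to add $N$ elements of $\bF_q$ with total variation error $2^{-\sigma}$. Ghazi et al.\ also give a nearly matching lower bound for one-round protocols. We build on two of their arguments: counting the ways to attribute messages to senders, and controlling a rank deficiency by partitions. Total variation guarantees do not imply PML guarantees, because PML is a supremum of density ratios.

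When a dealer distributes keys of its own design, optimal key rates for finite-field summation have been studied with collusion \cite{ZS}, with prescribed protected sets \cite{LZS}, and with a permitted mutual information leakage \cite{CKY}. Our robots have no dealer, and their inputs are real vectors. Partition formulas similar to ours occur in multiterminal key agreement \cite{CN,NN}.

\subsection{Contribution}
We give a single-letter function $\Lambda_{A,B}(\lambda)$ of the scheduling law and prove two statements about it.
\begin{itemize}
\item Every protocol that converges to the average at rate $\lambda$ leaks at least $(\Lambda_{A,B}(\lambda)-o(1))t$ about the group $A$ to the coalition $B$ in $t$ slots, with probability tending to one. The protocol may be nonlinear and interactive.
\item Under the connectivity conditions in the abstract, one protocol attains this bound for all $A$ and $B$ at once. Whenever $\Lambda_{A,B}(\lambda)=0$, which includes the threshold itself, it can be made $(\varepsilon,\delta)$-PML private for any $\varepsilon,\delta>0$.
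\end{itemize}
Leakage to a coalition is measured relative to the meeting point, which its members learn in any case. For single robots facing an eavesdropper, we also solve the Bernoulli schedule of \cite{LKC} with unlabelled packets. The results are asymptotic in time, and the protocol has a long transient.

\subsection{Organization}
Section~\ref{sec:form} describes the model. Section~\ref{sec:main} states the lower bound, the protocol and its guarantees. Section~\ref{sec:ex} evaluates the formula on examples, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

\subsection{Notation}
The set of robots is $\cV=\{1,\dots,N\}$ with $N\ge2$. Logarithms are natural, $H$ is Shannon entropy, and $h$ is the binary entropy function. Floors and congruences of vectors are taken coordinatewise, and $|\cdot|$ is the maximum norm of a vector. For a function on a finite set, $\|\cdot\|_\tau$ is the $L^\tau$ norm under the uniform probability measure. A \emph{subpartition} of $A$ is a possibly empty family of disjoint nonempty subsets of $A$.

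\section{Problem Formulation}\label{sec:form}

\subsection{Exact Rendezvous Problem}
The robots move according to
\[
x_i(k+1)=x_i(k)+u_i(k),\qquad x_i(k)\in\bR^d .
\]
The initial positions $\xi_i:=x_i(0)$ are independent, with public priors $\mathcal N(\mu_i,r_iI_d)$, $r_i>0$. The planar case $d=2$ is that of \cite{LKC}. Put $\bar x=N^{-1}\sum_i\xi_i$ and $\xi_A=(\xi_i)_{i\in A}$.

\begin{definition}
A protocol achieves \emph{exact rendezvous at rate} $\lambda>0$ if
\[
\limsup_{t\to\infty}\frac1t\log\max_i|x_i(t)-\bar x|\le-\lambda\quad\text{a.s.}
\]
\end{definition}

\subsection{Random Scheduling}
In slot $k$, one robot $s(k)$ sends a packet, and the transmission has a \emph{tag} $z(k)$ from a finite set. The pairs $(s(k),z(k))$ are i.i.d.\ with a public law $P$. Let $\gamma_i(k)$ be the indicator of $s(k)=i$, and let $p_i=\bE\gamma_i(k)$. Such a schedule arises when the robots transmit at the ticks of independent Poisson clocks.

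The tag is all that the medium discloses about the sender. Let $\cV_z=\{i:P(i,z)>0\}$. A packet and its tag $z$ are heard by a set of robots that depends only on $z$ and contains $\cV_z$. The \emph{anonymity graph} $\cG$ joins two robots if they lie in a common $\cV_z$. Three examples are:
\begin{itemize}
\item a visible schedule, where $z=s$ and $\cG$ has no edges;
\item a shared channel, where $z$ is constant and $\cG$ is complete;
\item gossip in which $z$ is the active link and only the direction is hidden, so that $\cG$ is the communication graph.
\end{itemize}

Robot $i$ has a private random seed $\omega_i$, and everyone knows a public random table $w$. The initial positions, seeds, table and schedule are mutually independent. Robot $i$ knows the slot index, $\xi_i$, $\omega_i$, $w$, the slots in which it has transmitted, and the packets and tags it has heard. A \emph{protocol} chooses the robot's packets and controls as arbitrary measurable functions of this knowledge. Packets may be real vectors or strings of any length.

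\subsection{Pointwise Maximal Leakage}
The adversary is passive. It may collude with a set $B$ of robots, which follow the protocol. Write $R=\cV\setminus B$. The adversary's information $\cI(t)$ consists of $w$, \emph{all} packets and tags of the slots $k<t$, and the variables $\xi_j$, $\omega_j$, $\gamma_j(k)$ for $j\in B$, $k<t$.

A nonempty coalition eventually learns $\bar x$, and hence $\sum_{j\in R}\xi_j$. We give it this sum from the start. A \emph{scenario} is a triple $(A,B,J)$ with a target group $\emptyset\ne A\subsetneq R$ and side information $J$ of one of two kinds:
\begin{itemize}
\item an \emph{eavesdropper} has $B=\emptyset$ and constant $J$;
\item an \emph{informed adversary} has any $B$ and $J=\sum_{j\in R}\xi_j$.
\end{itemize}

\begin{definition}
The PML in a scenario at time $t$ is
\[
\ell(t):=\log\esssup_{\xi_A}\frac{f(\xi_A\mid\cI(t),J)}{f(\xi_A\mid J)},
\]
where $f$ denotes conditional density, and $\ell(t)=\infty$ if the posterior has no density. The protocol is \emph{$(\varepsilon,\delta)$-PML private} in this scenario if $\bP[\ell(t)\le\varepsilon]\ge1-\delta$ for all $t$.
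\end{definition}

For an eavesdropper and $A=\{i\}$, this is the criterion of \cite{LKC}.

\begin{problem}
At which rates is $(\varepsilon,\delta)$-PML private exact rendezvous possible? At higher rates, how fast must the leakage grow?
\end{problem}

\section{Main Results}\label{sec:main}
Fix a scenario, and let $\cP=\{C_1,\dots,C_m\}$ be a subpartition of $A$. The set $C_0=R\setminus(C_1\cup\dots\cup C_m)$ is nonempty. The sets $C_0,\dots,C_m$ and the singletons of $B$ partition $\cV$. Let $s_\cP$ be the cell that contains the sender $s$. In particular, $s_\emptyset$ records which member of $B$ transmits, if any. Define
\begin{align}
H_B(\cP)&:=H(s_\cP\mid z,s_\emptyset),\notag\\
\Lambda_{A,B}(\lambda)&:=\max_{\cP}\big(d\lambda|\cP|-H_B(\cP)\big),\qquad
\lambda^*_{A,B}:=\min_{\cP\ne\emptyset}\frac{H_B(\cP)}{d|\cP|}.\label{eq:Lambda}
\end{align}
The empty subpartition contributes $0$ to the maximum. Thus $\Lambda_{A,B}(\lambda)=0$ exactly when $\lambda\le\lambda^*_{A,B}$.

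\subsection{Privacy Analysis}
We begin with the limit that applies to all protocols.

\begin{theorem}\label{thm:lower}
Consider any scheduling law and any scenario. If a protocol achieves exact rendezvous at rate $\lambda$, then for every $\eta>0$,
\[
\lim_{t\to\infty}\bP\big[\ell(t)\ge(\Lambda_{A,B}(\lambda)-\eta)t\big]=1 .
\]
If $\lambda^*_{A,B}=0$, then $\ell(t)\to\infty$ in probability for every protocol under which all $x_i(t)$ converge to $\bar x$ in probability, however slowly.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The last statement covers visible schedules and is a PML counterpart of the impossibility result of \cite{NTC}. It also applies whenever $A$ contains a component of $\cG-B$.

We next construct a matching protocol for connected $\cG$. The robots add up the digits of their positions. Each robot masks its digits with a hash of its own transmission times, and the sum of the masks is public. The carries go through a separate protected summation, which uses a vanishing fraction of the slots.

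The parameters are $\lambda$ and an integer $n_0>1/\lambda$. Time is divided into epochs $n=n_0,n_0+1,\dots$. Set
\[
T_n=n^6,\qquad q_n=\text{the least prime}\ge\exp(\lambda T_n-n^5).
\]
By Bertrand's postulate, $q_n\le2\exp(\lambda T_n-n^5)$. Epoch $n$ consists of $n+3$ blocks of $T_n$ slots: \emph{beacon blocks} $b=0,\dots,n$, a \emph{pairing block}, and a \emph{data block}. For each beacon slot $k$ of epoch $n$, the public table holds an independent uniform vector $w(k)\in\{0,\dots,q_n-1\}^d$.

Epoch $n$ handles $n$ digits. Number the pairs $(n,b)$, $1\le b\le n$, lexicographically by $\nu=1,2,\dots$, and let $\nu_n\le n^2$ be the last index of epoch $n$. An extra index $\nu=0$ belongs to epoch $n_0$. Put $\Delta_0=1/n_0$, and $\Delta_\nu=\Delta_{\nu-1}/q_n$ for $\nu=(n,b)$. Robot $j$ forms the noisy quantizations
\[
a_{j,\nu}=\lfloor\xi_j/\Delta_\nu\rfloor+c_{j,\nu}\in\bZ^d .
\]
The coordinates of the $c_{j,\nu}$ are independent. In epoch $n$ they have the discrete Laplace law with mass function proportional to $\exp(-|c|/n^3)$. This noise keeps the infinitely many carries from accumulating leakage.

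For $\nu=(n,b)$, robot $j$ computes the mask
\begin{equation}\label{eq:mask}
\kappa_{j,\nu}=K_{j,b}-K_{j,0},\qquad
K_{j,b}=\sum_{k\in\text{block }b\text{ of epoch }n}\gamma_j(k)w(k).
\end{equation}
It then defines a \emph{residue} $m_{j,\nu}\in\{0,\dots,q_n-1\}^d$ and a \emph{carry} $e_{j,\nu}\in\bZ^d$ by
\begin{equation}\label{eq:div}
a_{j,\nu}-q_na_{j,\nu-1}+\kappa_{j,\nu}=m_{j,\nu}+q_ne_{j,\nu},\qquad e_{j,0}=a_{j,0}.
\end{equation}
Since $\sum_j\gamma_j(k)=1$, the sum $\sum_j\kappa_{j,\nu}$ is public. Hence the residues and the sums of the carries determine $\sum_ja_{j,\nu}$ recursively.

The procedure is Algorithm~\ref{alg}. Its announcements, residues and ciphertexts are called \emph{items}. Each item is labelled with its author and purpose.

\begin{algorithm}[ht]
\caption{Exact rendezvous from schedule entropy (epoch $n$)}\label{alg}
\begin{enumerate}
\item \emph{Transmission.} In the beacon and pairing blocks, the scheduled robot sends a fixed symbol. In the data block, it sends all items that it holds and has not yet sent under the current tag.
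\item \emph{Announcement.} At the start of the data block, each robot announces, for each beacon block and each tag, how many slots it used. The pairing block is split into consecutive pairs of slots. The robot also announces each pair in which it sent exactly once, with the tag of that transmission.
\item \emph{Key bits.} If $i<j$ announce the same pair with the same tag, they share a key bit, namely whether $i$ sent first \cite{AS}.
\item \emph{Residues.} As soon as robot $j$ holds everyone's announcements of all epochs up to $n$, it publishes its residues of epoch $n$.
\item \emph{Protected summation.} A robot takes part once it holds those announcements, provided they show at least $(N+1)d(\nu_n+1)n$ new key bits on every edge of $\cG$. Let $e_j=(e_{j,\nu})_{0\le\nu\le\nu_n}\bmod2^n$. On each edge $i<j$, robot $i$ sends $j$ a uniform share $\zeta_{ij}\in(\bZ/2^n\bZ)^{d(\nu_n+1)}$. The vectors
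\[
\tilde e_i=e_i+\sum_{j>i}\zeta_{ij}-\sum_{j<i}\zeta_{ji},
\]
with sums over neighbours, are relayed to all robots along a fixed spanning tree. Every hop in this step is encrypted with a one-time pad of fresh key bits of that edge. A summation unfinished at the end of the block is dropped.
\item \emph{Motion.} A robot that holds all $\tilde e_i$ and all residues up to epoch $n$ reads the coordinates of $\sum_i\tilde e_i$ as integers in $[-2^{n-1},2^{n-1})$. It uses them as the sums of the carries, computes $\sum_ja_{j,\nu_n}$ from \eqref{eq:div}, and moves to $N^{-1}\Delta_{\nu_n}\sum_ja_{j,\nu_n}$. At all other times it stays still.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:priv}
Let $\cG$ be connected and let $\lambda,\varepsilon,\delta>0$. For all sufficiently large $n_0$, Algorithm~\ref{alg} has the following properties in every scenario in which $\cG-B$ is connected.
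\begin{enumerate}
\item[(i)] If $\lambda\le\lambda^*_{A,B}$, then $\bP[\sup_t\ell(t)\le\varepsilon]\ge1-\delta$.
\item[(ii)] In all cases, $\limsup_{t\to\infty}\ell(t)/t\le\Lambda_{A,B}(\lambda)$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:priv}.
\end{proof}

\begin{remark}
For an informed adversary, (i) gives $f(\xi_A\mid\cI(t),J)\le e^\varepsilon f(\xi_A\mid J)$ at all times, with probability at least $1-\delta$. The whole execution then adds at most $\varepsilon$ to the PML that a trusted party would cause by announcing only the meeting point.
\end{remark}

\subsection{Rendezvous Analysis}

\begin{theorem}\label{thm:rend}
If $\cG$ is connected, Algorithm~\ref{alg} achieves exact rendezvous at rate $\lambda$. It sends $O(t)$ bits in the first $t$ slots.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rend}.
\end{proof}

The three theorems together answer the problem.

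\begin{corollary}\label{cor:main}
Let $\cG$ be connected, and fix a nonempty family of scenarios in which $\cG-B$ is connected. Let $\varepsilon>0$ and $\delta\in(0,1)$. Exact rendezvous at rate $\lambda$ with $(\varepsilon,\delta)$-PML privacy in all these scenarios is possible if and only if $\lambda\le\min\lambda^*_{A,B}$. In particular, every single robot can be protected from an eavesdropper if and only if
\begin{equation}\label{eq:single}
d\lambda\le\min_{i}H(\gamma_i\mid z).
\end{equation}
At every rate $\lambda$, Algorithm~\ref{alg} with large $n_0$ satisfies $\ell(t)/t\to\Lambda_{A,B}(\lambda)$ in probability in all these scenarios, and no protocol of rate $\lambda$ has a smaller limit in any of them.
\end{corollary}
\begin{proof}
If $\lambda>\lambda^*_{A,B}$, Theorem~\ref{thm:lower} gives $\bP[\ell(t)\le\varepsilon]\to0$. Sufficiency follows from Theorems~\ref{thm:priv}(i) and~\ref{thm:rend}. For $A=\{i\}$ and $B=\emptyset$, the only nonempty subpartition has entropy $H(\gamma_i\mid z)$. The last statement combines Theorems~\ref{thm:lower}, \ref{thm:priv}(ii) and~\ref{thm:rend}.
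\end{proof}

\begin{remark}
The threshold does not depend on $\varepsilon$, $\delta$ or the prior variances. It also identifies the best schedule for individual privacy. Some robot has $p_i\le1/N$, so the right side of \eqref{eq:single} is at most $h(1/N)$. Uniform random access to a shared channel attains this value. On a shared channel, lowering $p_i$ below $1/2$ lowers the speed at which robot $i$ can be protected. This contrasts with \cite{LKC}, where rarer transmission improves the privacy bound at fixed noise and no accuracy is required.
\end{remark}

The same method treats the synchronous schedule of \cite{LKC}. In each step, robot $i$ is active with probability $p_i\in(0,1)$, independently of everything else, and $\gamma_i$ indicates this event. The active robots broadcast one after another in uniformly random order. Everyone observes the packets and their number $z=\sum_j\gamma_j$. Time is now counted in steps.

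\begin{corollary}\label{cor:bern}
Consider this synchronous schedule and the scenarios with $A=\{i\}$ and $B=\emptyset$. If senders are hidden, then Theorems~\ref{thm:lower}, \ref{thm:priv} and~\ref{thm:rend} hold, for a variant of Algorithm~\ref{alg}, with
\[
\lambda^*_{\{i\},\emptyset}=H_i/d,\qquad
\Lambda_{\{i\},\emptyset}(\lambda)=\max\{d\lambda-H_i,0\},\qquad
H_i=H(\gamma_i\mid z)+\bE[\gamma_i\log z],
\]
where $0\log0=0$. If senders are visible, as in \cite{LKC}, then every protocol converging to $\bar x$ in probability has $\ell(t)\to\infty$ in probability.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:bern}.
\end{proof}

\section{Numerical Examples}\label{sec:ex}
The values below are evaluations of the formulas for $N=5$ and $d=2$.

\emph{Shared channel with uniform access.} Let $M=N-|B|$. Among subpartitions with $m$ cells, singletons have the least entropy, namely $\big(M\log M-(M-m)\log(M-m)\big)/N$. This is concave in $m$ and vanishes at $m=0$, so the minimum in \eqref{eq:Lambda} occurs at $m=|A|$:
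\[
\lambda^*_{A,B}=\frac{M\log M-(M-|A|)\log(M-|A|)}{dN|A|}.
\]
Against an eavesdropper, the threshold is about $0.250$ per transmission for one robot and $0.201$ for four robots jointly. For one robot against three colluders it is about $0.139$.

\emph{Gossip with hidden direction.} Suppose that each link is activated with a given probability, called its weight, and that both directions are equally likely. Then $H_B(\cP)$ is $\log2$ times the total weight of the links of $\cG-B$ that join different cells. Take $B=\emptyset$. The threshold for one robot is $(\log2)/d$ times its weighted degree. For $N-1$ robots jointly it is $(\log2)/d$ times the strength of the graph,
\[
\min_{\Pi}\frac{\text{weight of the links between cells of }\Pi}{|\Pi|-1},
\]
where $\Pi$ ranges over partitions of $\cV$ with at least two cells. On a ring with equal weights, these thresholds are about $0.139$ and $0.087$.

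\emph{Bernoulli schedule.} Take $p_i=0.6$, as in the experiment of \cite{LKC}. With unlabelled broadcasts, $H_i\approx1.260$. The exact average can therefore be approached privately at about $0.630$ per step, and no faster.

\section{Conclusion}\label{sec:con}
Under the stated connectivity conditions, the hidden entropy of a random schedule determines both the largest speed of private exact rendezvous and the least leakage rate above that speed. The positive results require passive adversaries and a medium that discloses nothing about the sender beyond the tag. Protocols with short transients or fixed packet length, and schedules that depend on the state, remain to be studied.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Since $\ell(t)\ge0$, it suffices to treat a nonempty subpartition $\cP=\{C_1,\dots,C_m\}$. Put $X_l=\sum_{j\in C_l}\xi_j$ and $X=(X_1,\dots,X_m)$. Let $G$ consist of $\cI(t)$ and the sequence $(s_\cP(k))_{k<t}$. We show that (i) the cells are independent given $G$, (ii) $G$ locates $X$ accurately, and (iii) $\cI(t)$ leaves few possibilities for $G$.

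(i) For $0\le l\le m$, let $D_l$ consist of $\xi_j$, $\omega_j$ and $(\gamma_j(k))_{k<t}$ for $j\in C_l$. Condition first on all of $G$ except the packets. Then $D_0,\dots,D_m$ are independent, because the slots are independent and $D_l$ involves only slots with $s_\cP(k)=C_l$.

Now reveal the packets in order. Given what has been revealed, each packet is a function of a single known $D_l$, or is constant if its sender is in $B$. Conditioning a product measure on a function of one factor leaves a product measure. Hence $D_0,\dots,D_m$ are independent given $G$. This is the standard property of public discussion \cite{Mau}.

(ii) Choose $j_0\in C_0$ and $\rho>0$, and put $\theta=\bP[|x_{j_0}(t)-\bar x|>\rho]$. For $l\ge1$, the vector
\[
E_l=Nx_{j_0}(t)-\sum_{j\notin C_l}\xi_j
\]
is a function of $G$ and $(D_{l'})_{l'\ne l}$. It is therefore independent of $X_l$ given $G$. Moreover, $\bP[|X_l-E_l|>N\rho]=\theta$.

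Resample $E_l$ from its conditional law given $G$, using an independent uniform variable. This leaves its joint law with $X_l$ unchanged. Fixing a suitable value of the uniform variable gives a function $g_l$ with
\begin{equation}\label{eq:locate}
\bP[|X_l-g_l(G)|>N\rho]\le\theta .
\end{equation}

(iii) Fix $\eta'>0$. Given $(z(k),s_\emptyset(k))_{k<t}$, list the sequences $(s_\cP(k))_{k<t}$ of conditional probability at least $\exp(-t(H_B(\cP)+\eta'))$. The list is a function of $\cI(t)$ and has at most $L=\exp(t(H_B(\cP)+\eta'))$ members. By the law of large numbers, it contains the true sequence with probability $1-o(1)$.

For each member, take the cube of radius $N\rho$ centred at the corresponding value of $(g_1,\dots,g_m)$. The union $U\subset\bR^{dm}$ of these cubes is a function of $\cI(t)$, and its volume is at most $L(2N\rho)^{dm}$. By \eqref{eq:locate}, $\bP[X\notin U]\le m\theta+o(1)$.

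Since $C_0\ne\emptyset$, the law of $X$ given $J$ is Gaussian with a fixed nonsingular covariance. Its density is bounded by a constant $F$. By Markov's inequality and the definition of PML, with probability at least $1-2m\theta-o(1)$,
\begin{equation}\label{eq:vol}
\tfrac12\le\bP[X\in U\mid\cI(t),J]\le e^{\ell(t)}FL(2N\rho)^{dm}.
\end{equation}
Take $\rho=e^{-(\lambda-\eta')t}$, so that $\theta\to0$. Then \eqref{eq:vol} gives
\[
\ell(t)\ge\big(dm\lambda-H_B(\cP)-(dm+1)\eta'\big)t-O(1).
\]
Choosing $\eta'$ small and $\cP$ optimal proves the first claim.

If $H_B(\cP)=0$, then $s_\cP$ is a function of $(z,s_\emptyset)$, and we may take $L=1$. Applying \eqref{eq:vol} with an arbitrarily small fixed $\rho$ proves the second claim.\qed

\section{Proof of Theorem~\ref{thm:priv}}\label{app:priv}
There are finitely many scenarios, so we fix one and write $\Lambda=\Lambda_{A,B}(\lambda)$. Let $\Theta$ consist of the following variables over the whole horizon:
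\begin{itemize}
\item the table $w$, all tags and all announcements;
\item the senders in all data blocks;
\item the initial positions, seeds and transmission times of $B$.
\end{itemize}
This variable is independent of the positions and seeds of $R$. Given $\Theta$, the beacon blocks are independent. In each of them, the senders of the slots not used by $B$ are uniformly distributed over the assignments with the announced counts.

We first show that the masks of $A$ have a controlled density in the supremum norm. Consider the conditional law, given $\Theta$, of
\[
\big(\kappa_{j,(n,b)}\bmod q_n\big)_{j\in A,\;1\le b\le n},
\]
and let $\varphi_n$ be its density with respect to the uniform law.

\begin{lemma}\label{lem:hash}
For all sufficiently large $n$, with probability at least $1-2e^{-n}$,
\[
\|\varphi_n-1\|_\infty\le\exp\big((n+1)\Lambda T_n-n\big).
\]
\end{lemma}
\begin{proof}
Write $T=T_n$ and $q=q_n$.

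\emph{Step 1: typical counts.} By Hoeffding's inequality, with probability at least $1-O(ne^{-2n^2})\ge1-e^{-n}$, the count of each pair $(j,z)$ in each beacon block is within $n^4$ of $TP(j,z)$. Fix such counts, the tags and the slots of $B$. The table is still uniform, and $\bE_w$ denotes expectation over it.

Consider one block, and discard the slots of $B$. For each subpartition $\cP$, the labelling $(s_\cP(k))_k$ is uniform on a set whose size is a product of multinomial coefficients, one for each tag. By Stirling's formula and the continuity of entropy, each labelling has probability at most
\begin{equation}\label{eq:flat}
\exp\big(-TH_B(\cP)+O(n^4\log n)\big).
\end{equation}

\emph{Step 2: rank deficiency.} Regard $\gamma_j=(\gamma_j(k))_k$ as a vector over $\bF_q$. Let $W$ be any fixed subspace of such vectors with $\dim W\le2nN$. Define
\[
Z=\Big\{\alpha\in\bF_q^A:\sum_{j\in A}\alpha_j\gamma_j\in W\Big\}.
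\]
We claim that, for large $n$,
\begin{equation}\label{eq:def}
\bE\,q^{d\dim Z}\le1+\beta,\qquad\beta:=\exp(\Lambda T-n^5/2).
\end{equation}

Suppose that $Z\ne\{0\}$, and set $\alpha_j=0$ for $j\in R\setminus A$. Group the robots of $R$ according to the linear functional $\alpha\mapsto\alpha_j$ on $Z$. The groups with nonzero functional form a subpartition $\cP$ of $A$, and the group with zero functional is $C_0$. The functionals span the dual of $Z$, so $|\cP|\ge\dim Z$. Put
\[
W'=\{v\in W:\ v_k=v_{k'}\text{ whenever }s_\cP(k)=s_\cP(k')\}.
\]
This space contains $(\alpha_{s(k)})_k$ for every $\alpha\in Z$, and these vectors separate slots with different labels. Hence two slots have the same label if and only if all vectors of $W'$ agree on them. So $W'$ determines the labelling up to at most $N!$ namings of its classes.

On the other hand, $W'$ is cut out of $W$ by at most $\dim W$ equations of the form $v_k=v_{k'}$. It therefore has at most $T^{4nN}$ possible values. Thus, for each $\cP$, the labelling lies in a set of size at most $N!\,T^{4nN}$ that depends only on $W$ and $\cP$. By \eqref{eq:flat},
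\[
\bE\,q^{d\dim Z}\le1+\sum_{\cP\ne\emptyset}q^{d|\cP|}\,N!\,T^{4nN}e^{-TH_B(\cP)+O(n^4\log n)}
\le1+e^{\Lambda T-n^5+O(n^4\log n)} .
\]
The last step uses $q\le2e^{\lambda T-n^5}$ and \eqref{eq:Lambda}. This proves \eqref{eq:def}.

\emph{Step 3: moments.} Let $\pi_b$ be the conditional density of $(K_{j,b}\bmod q)_{j\in A}$ with respect to the uniform law. Let $\tau\le2n$ be a positive integer. Then $\pi_b(y)^\tau$ is $q^{d|A|\tau}$ times the probability that $\tau$ independent copies of the block's schedule all give the value $y$.

For fixed copies, this event is a system of $|A|\tau$ linear equations in each of the $d$ coordinates of $w$. Its probability over $w$ is at most $q^{-d\cdot\mathrm{rank}}$. Reveal the copies one at a time. Each raises the rank by $|A|-\dim Z$, where $W$ is the span of the earlier rows. Applying \eqref{eq:def} $\tau$ times and averaging over $y$ gives
\begin{equation}\label{eq:mom}
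\bE_w\|\pi_b\|_\tau^\tau\le(1+\beta)^\tau .
\end{equation}

\emph{Step 4: the supremum.} Subtracting the common block $0$ in \eqref{eq:mask} gives
\[
\varphi_n(y_1,\dots,y_n)=\bE_v\prod_{b=0}^n\pi_b(v+y_b),\qquad y_0=0,
\]
where $v$ is uniform. Use the identity $\prod_b\pi_b-1=\sum_b(\pi_b-1)\prod_{b'<b}\pi_{b'}$ and H\"older's inequality. The norms are invariant under translation, so
\[
\|\varphi_n-1\|_\infty\le\sum_{b=0}^n\|\pi_b-1\|_2\prod_{b'<b}\|\pi_{b'}\|_{2n}.
\]
Different blocks use independent parts of $w$, and $\|\pi_b-1\|_2^2=\|\pi_b\|_2^2-1$. Hence \eqref{eq:mom} and Jensen's inequality give
\[
\bE_w\|\varphi_n-1\|_\infty\le(n+1)\sqrt{2\beta+\beta^2}\,(1+\beta)^n\le\exp\big((n+1)\Lambda T-2n\big)
\]
for large $n$. For the last bound, use $\beta=e^{-n^5/2}$ if $\Lambda=0$, and $1+\beta\le2\beta$ if $\Lambda>0$. Markov's inequality completes the proof.
\end{proof}

Next we identify what the adversary can learn. For an eavesdropper, put $O=\cV\setminus A$, and let $Y_n$ consist of all residues up to epoch $n$. For an informed adversary, choose $j_*\in R\setminus A$ and put $O=R\setminus(A\cup\{j_*\})$. In this case, let $Y_n$ consist of the residues of $A\cup O$ up to epoch $n$ and the sums
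\[
S_\nu=\sum_{j\in R}a_{j,\nu},\qquad0\le\nu\le\nu_n .
\]
Let $n(t)$ be the largest $n$ such that all announcements of the epochs up to $n$ have been transmitted before time $t$. If there is none, put $n(t)=n_0-1$ and let $Y_{n(t)}$ be empty.

\begin{lemma}\label{lem:sim}
Conditionally on $(\xi_A,J,\Theta,Y_{n(t)})$, the law of $\cI(t)$ depends only on $(\Theta,Y_{n(t)})$. The index $n(t)$ is a function of $\Theta$. Both $n(t)$ and $(\varphi_n)_{n\le n(t)}$ are functions of $\cI(t)$.
\end{lemma}
\begin{proof}
The variable $\Theta$ determines which items are created and which packets carry them. A residue or ciphertext of epoch $n$ is created only by a robot that holds all announcements up to epoch $n$. That robot transmits its own announcements no later than the new item. So only residues and ciphertexts of epochs $n\le n(t)$ occur in $\cI(t)$. For these epochs, $\cI(t)$ contains the tags, the counts, the slots of $B$ and $w$, which determine $\varphi_n$. It also shows which announcements have been sent, and hence $n(t)$.

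It remains to generate the residues and ciphertexts from $(\Theta,Y_{n(t)})$. Condition on $\Theta$, all positions, all noises $c_{j,\nu}$ and all beacon senders. If two robots of $R$ announce the same pair and tag, their two orders are equally likely. The key bits on edges inside $R$ are thus independent and uniform. The ciphertexts on these edges are therefore uniform and independent of all plaintexts. If $B=\emptyset$, there are no other ciphertexts.

If $B\ne\emptyset$, the other ciphertexts are determined by $\Theta$, the shares on edges meeting $B$, and $(\tilde e_j)_{j\in R}$. Each of those shares is either part of $\Theta$ or independent and uniform. Since $\cG-B$ is connected, the shares inside $R$ make $(\tilde e_j)_{j\in R}$ uniform subject to its sum, as in \cite{Cha}. That sum is determined by the shares meeting $B$ and by $\sum_{j\in R}e_j$.

Finally, the residues and carries of $B$ and the sums $\sum_{j\in R}\kappa_{j,\nu}$ are functions of $\Theta$. For an informed adversary, summing \eqref{eq:div} over $R$ gives
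\[
S_\nu-q_nS_{\nu-1}+\sum_{j\in R}\kappa_{j,\nu}-\sum_{j\in A\cup O}m_{j,\nu}
=m_{j_*,\nu}+q_n\sum_{j\in R}e_{j,\nu},
\]
and $\sum_{j\in R}e_{j,0}=S_0$. So $(\Theta,Y_n)$ determines the residues of $j_*$ and the sums of the carries over $R$.
\end{proof}

Define a reference law $Q(\cdot\mid J)$ for $Y_n$, which does not involve $\xi_A$. Under $Q$, the residues are independent and uniform. For an informed adversary, the sums are independent of the residues and are distributed as $\big(\lfloor J/\Delta_\nu\rfloor+\sum_{j\in R}c_{j,\nu}\big)_\nu$.

\begin{lemma}\label{lem:lik}
There is a constant $\eta_0$, which tends to $0$ as $n_0\to\infty$, such that for all $n$ and $y$,
\[
e^{-\eta_0}\prod_{n'=n_0}^{n}\min\varphi_{n'}\le
\frac{\bP[Y_n=y\mid\xi_A,J,\Theta]}{Q(y\mid J)}\le
e^{\eta_0}\prod_{n'=n_0}^{n}\max\varphi_{n'} .
\]
\end{lemma}
\begin{proof}
We average over the hidden variables in four stages. For an eavesdropper, the first stage is omitted.

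First, fix everything except the noises $c_{j_*,\nu}$. The residues in $Y_n$ do not depend on them. Each coordinate of $\sum_{j\in R}\lfloor\xi_j/\Delta_\nu\rfloor$ differs from that of $\lfloor J/\Delta_\nu\rfloor$ by less than $N$. Replace the former by the latter in every $S_\nu$. By the form of the Laplace law, this changes the logarithm of the probability of any value of $(S_\nu)_\nu$ by at most
\[
dN\Big(n_0^{-3}+\sum_{n\ge n_0}n\cdot n^{-3}\Big)=O(1/n_0).
\]
After the replacement, this probability depends only on $J$ and the noises of $A\cup O$.

Second, average over $\xi_O$, if $O\ne\emptyset$. Given $(\xi_A,J)$, this vector is Gaussian with a fixed covariance $\Sigma$. The matrix $\Sigma$ is nonsingular; for an informed adversary this is because $J$ includes the independent summand $\xi_{j_*}$. By Poisson summation, the density of $\xi_O\bmod\Delta_0$ relative to the uniform law differs from $1$ by at most
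\[
\sum_{v\in\bZ^{d|O|}\setminus\{0\}}\exp\big(-2\pi^2v^\top\Sigma v/\Delta_0^2\big),
\]
whatever the mean. This bound tends to $0$ as $n_0\to\infty$. Under the uniform law, the digits $\lfloor\xi_j/\Delta_\nu\rfloor\bmod q_n$, $\nu\ge1$, are independent and uniform. By \eqref{eq:div},
\[
m_{j,\nu}\equiv\lfloor\xi_j/\Delta_\nu\rfloor+c_{j,\nu}+\kappa_{j,\nu}\pmod{q_n}.
\]
So for fixed noises and masks, the residues of $O$ are jointly uniform up to a single factor $1+o(1)$, uniformly in the horizon.

Third, average over the beacon senders. The residues of $A$ are fixed translates of its masks. Their density relative to the uniform law is therefore a product of translates of the $\varphi_{n'}$.

Fourth, average over the noises of $A\cup O$. For an informed adversary, this turns the probability from the first stage into the $Q$-probability of the sums. Collecting the factors proves the lemma.
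\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:priv}.}
Let $L_t^-$ and $L_t^+$ be the two bounds of Lemma~\ref{lem:lik} at $n=n(t)$. Consider a reference experiment in which $(\xi_A,J,\Theta)$ has its true law, $Y_{n(t)}$ is drawn from $Q(\cdot\mid J)$, and $\cI(t)$ is generated as in Lemma~\ref{lem:sim}. In this experiment, $\cI(t)$ is independent of $\xi_A$ given $J$.

By Lemmas~\ref{lem:sim} and~\ref{lem:lik}, the density of the true joint law with respect to the reference law lies in $[L_t^-,L_t^+]$. Let $g_t$ and $\bar g_t$ be the corresponding densities for the marginals $(\xi_A,J,\cI(t))$ and $(J,\cI(t))$. They are conditional expectations of the joint density in the reference experiment. Since $L_t^\pm$ are functions of $\cI(t)$, both $g_t$ and $\bar g_t$ also lie in $[L_t^-,L_t^+]$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\frac{f(\xi_A\mid\cI(t),J)}{f(\xi_A\mid J)}=\frac{g_t}{\bar g_t},\qquad\text{so}\qquad
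\ell(t)\le\log L_t^+-\log\bar g_t .
\end{equation}

(i) Here $\Lambda=0$. By Lemma~\ref{lem:hash}, with probability at least $1-2\sum_{n\ge n_0}e^{-n}$, we have $\|\varphi_n-1\|_\infty\le e^{-n}$ for all $n\ge n_0$. On this event, \eqref{eq:bayes} and $\bar g_t\ge L_t^-$ give
\[
\sup_t\ell(t)\le2\eta_0+\sum_{n\ge n_0}\log\frac{1+e^{-n}}{1-e^{-n}} .
\]
For large $n_0$, this bound is at most $\varepsilon$ and the probability is at least $1-\delta$.

(ii) By Lemma~\ref{lem:hash} and the Borel--Cantelli lemma, almost surely $\log\max\varphi_n\le(n+1)\Lambda T_n+e^{-n}$ for all large $n$. The beacon blocks of the epochs up to $n(t)$ precede time $t$. Hence $\log L_t^+\le\Lambda t+O(1)$ almost surely.

Since $\bar g_t$ is the density of the true law with respect to a probability measure, $\bP[\bar g_t\le t^{-2}]\le t^{-2}$. By Borel--Cantelli and \eqref{eq:bayes}, almost surely $\ell(t)\le\Lambda t+2\log t+O(1)$.\qed

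\section{Proof of Theorem~\ref{thm:rend}}\label{app:rend}
We show that, almost surely, (i) all late summations finish, (ii) their results are correct, and (iii) the error decays at rate $\lambda$.

(i) A pair of slots gives a key bit to the edge $\{i,j\}$ with probability $2\sum_zP(i,z)P(j,z)>0$. There are $\lfloor n^6/2\rfloor$ pairs, and $O(n^3)$ bits are needed. So the probability that some edge lacks bits is summable in $n$.

Split the data block into $3N$ windows of nearly equal length. Except with summable probability, every $(i,z)$ with $P(i,z)>0$ occurs in every window. In that case, an item held by a robot at the start of a window reaches all its neighbours in $\cG$ by the end of the window. All announcements, including delayed ones from earlier epochs, then reach everyone in the first $N$ windows. All residues do so in the next $N$. The summation needs at most $N$ consecutive hops, so it finishes within the block. By Borel--Cantelli, every robot performs Step~6 in every sufficiently late epoch.

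(ii) The probability that some noise of epoch $n$ exceeds $n^4$ in norm is $O(ne^{-n})$. Hence, almost surely, for all large $n$ we have $|c_{j,\nu}|\le n^4$ for all $j$ and all $\nu\le\nu_n$. For $\nu$ in epoch $n'$, we have $|\kappa_{j,\nu}|\le T_{n'}q_{n'}$. Then \eqref{eq:div} gives $|e_{j,\nu}|\le T_n+2n^4+2$ for $1\le\nu\le\nu_n$. The vectors $e_{j,0}$ do not depend on $n$.

So for large $n$, every sum of carries has norm below $2^{n-1}$ and is recovered exactly. All carries are summed afresh in each epoch, so earlier failures have no effect.

(iii) It follows that, for large $n$, the point computed in epoch $n$ satisfies
\[
\Big|N^{-1}\Delta_{\nu_n}\sum_ja_{j,\nu_n}-\bar x\Big|\le(1+n^4)\Delta_{\nu_n}.
\]
Epoch $n$ ends at time $t_n=\sum_{n'=n_0}^n(n'+3)T_{n'}\sim n^8/8$, and
\[
\log\frac1{\Delta_{\nu_n}}=\log n_0+\sum_{n'=n_0}^nn'\log q_{n'}=\lambda t_n+O(n^7).
\]
During epoch $n+1$, each robot is at the point computed in epoch $n$ or $n+1$. Since $t_{n+1}/t_n\to1$, the rate is $\lambda$.

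The items of epoch $n$ have $O(nT_n)$ bits in total, and each robot sends each item at most once per tag. Thus $O(t)$ bits are sent by time $t$.\qed

\section{Proof of Corollary~\ref{cor:bern}}\label{app:bern}
Let $\Gamma_j(k)$ be the position of robot $j$'s packet within step $k$, with $\Gamma_j(k)=0$ if $j$ is inactive. Given $z$ and $\gamma_i=1$, the position is uniform on $\{1,\dots,z\}$. Hence $H(\Gamma_i\mid z)=H_i$.

For the lower bound, use Appendix~\ref{app:lower} with $C_1=\{i\}$ and $C_0=\cV\setminus\{i\}$. Replace $s_\cP$ by $\Gamma_i$, and replace $\gamma_j$ by $\Gamma_j$ in $D_0$ and $D_1$. Given the tags and $\Gamma_i$, the only randomness left in $D_1$ is $(\xi_i,\omega_i)$, which is independent of $D_0$. The cell of every packet is also known. So step (i) holds, and steps (ii) and (iii) apply with $H_i$ in place of $H_B(\cP)$. If senders are visible, then $\Gamma_i$ is part of $\cI(t)$ and $L=1$.

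For the protocol, let the table hold an independent vector $w(k,l)$ for each beacon step $k$ and position $1\le l\le N$, with $w(k,0)=0$. Put $K_{j,b}=\sum_kw(k,\Gamma_j(k))$. The sum over $j$ equals $\sum_k\sum_{l\le z(k)}w(k,l)$ and is again public. Robot $j$ announces the counts of the pairs $(\Gamma_j(k),z(k))$ in each beacon block. Key bits are taken only from pairs of steps that both have $z=1$. Every robot is the sole sender with positive probability, so Step~5 can use the complete graph.

Given $\Theta$, the law of a beacon block is invariant under permutations of steps with equal tags. The sequence $(\Gamma_i(k))_k$ is therefore uniform on the sequences with its announced counts. This gives \eqref{eq:flat} with $H_i$. In Steps 2 and 3 of Lemma~\ref{lem:hash}, index the vectors by the packets of the block. There are at most $NT$ of them, which changes $T^{4nN}$ to $(NT)^{4nN}$ and leaves \eqref{eq:def} intact. The rest of Appendices~\ref{app:priv} and~\ref{app:rend} applies without change.\qed

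\end{document}
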